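# Difference-in-Differences when Outcomes are Missing Not at Random: Identification and Efficiency under Rank Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-Differences (DiD) with an incomplete panel usually requires outcomes to be missing at random, or else an instrument, a shadow variable or a refreshment sample. We show that two periods of a continuous outcome can suffice without any of these. We assume that, given covariates and treatment, the two outcomes have a symmetric copula. We also assume that the probability of observing the baseline is a product of three unknown positive factors: a function of the missing outcome itself, a function of the later outcome, and a symmetric function of the two ranks, which covers selection on fixed effects. Under a condition on the dependence among complete cases, we identify the Average Treatment Effect on the Treated (ATT) by an explicit formula. The condition holds in several standard models. It fails for the Gaussian copula, where identification can be lost.

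For bounded outcomes with smooth positive densities and positive dependence at equal ranks, we derive the semiparametric efficiency bound and an exact criterion for a stratum's contribution to be finite. The criterion holds generically and can fail only when the dependence has a piecewise Archimedean form. Under uniform nondegeneracy and second-order rate conditions, a cross-fitted estimator attains the bound.

## 1 Introduction

Difference-in-Differences (DiD) estimates the *average treatment effect on the treated* (ATT) by comparing how outcomes change in a treated and a control group. Its appeal is that the groups may differ in unobserved ways, provided their untreated outcomes follow parallel trends. Much of this tolerance is lost when the panel is incomplete. Testa, Kennedy and Reimherr (2025) give identification results, efficiency bounds and multiply robust estimators for two-period DiD with outcomes *missing at random* (MAR). They allow the availability of the baseline to depend on covariates, treatment and the later outcome. It may not depend further on the baseline itself or, in general, on the unit's fixed effect. Yet low earners are less likely to have an earnings record, and the traits that drive program entry also drive survey response.

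Methods for outcomes *missing not at random* usually pay with extra data or with partial identification. Hirano et al. (2001) allow attrition to depend on both outcomes, but need a refreshment sample; see also Franguridi and Kosenkova (2024). Shadow variables and instruments require an exclusion restriction (d'Haultfœuille, 2010). Shin (2024) and Li and Mu (2026) use them in DiD. Rathnayake et al. (2024) and Viviens (2025) give bounds.

The closest work is Ghanem et al. (2024), who adapt the changes-in-changes model of Athey and Imbens (2006). They need no auxiliary data, but require ranks to have the same distribution in both periods given treatment and response status. Their Corollary 1 derives this from exchangeable ranks and a response rule that is symmetric in the ranks. Their Example 3 shows that it can fail once response depends on a single period's outcome.

We keep exchangeable ranks and multiply the symmetric response probability by an arbitrary positive function of each outcome. Both marginal distributions of the complete cases can then be distorted, so quantile matching no longer works. The mixed derivative of their log density is unaffected by the two new factors. We show that the population quantile-quantile map between the periods can be read from this derivative (Theorem 2.6). In a smooth model for bounded outcomes, we then find the efficiency bound (Theorem 2.12), characterize when a stratum makes it infinite (Theorem 2.13), and construct an efficient estimator (Theorem 3.4). The Appendix treats missing post-treatment outcomes and longer panels.

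Several ingredients are classical. The mixed derivative is the *local dependence function* of Holland and Wang (1987). Invariance of odds ratios under product-form selection is used by Liang and Qin (2000) and Chen (2007). A symmetric density multiplied by marginal factors is *quasi-symmetric* (Caussinus, 1965). Exchangeability over time is used in linear panel models by Honoré (1992), with known truncation or censoring, and by Kyriazidou (1997), with an excluded regressor. To our knowledge, the recovery of an unknown rank map from these invariances, and the associated efficiency theory, are new.

### 1.1 Problem setup

We observe $n$ i.i.d. copies of $\mathcal D=(X,A,R,RY_0,Y_1)$. Here $X$ is a vector of covariates, $A\in\{0,1\}$ is the treatment, $Y_0$ and $Y_1$ are the outcomes before and after treatment, and $R=1$ when $Y_0$ is observed. With potential outcomes $Y_1^{(0)},Y_1^{(1)}$, the target is

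$$\theta=\mathbb E\big[Y_1^{(1)}-Y_1^{(0)}\mid A=1\big].\tag{1}$$

A *stratum* is a value $z$ of $Z=(X,A)$. All densities and maps below are specific to a stratum, and we drop the index $z$ when it is fixed.

Given $Z=z$, the pair $(Y_0,Y_1)$ has a positive density on a product $I_0\times I_1$ of open intervals, with marginal distribution functions $F_0,F_1$. Define the *rank map* and the rescaled baseline by

$$m=F_0^{-1}\circ F_1,\qquad U=m^{-1}(Y_0).$$

Within the stratum, $m(Y_1)$ has the law of $Y_0$, and $U$ has the law of $Y_1$. Let $k$ be the density of $(U,Y_1)$.

The observed law in the stratum is determined by two functions. One is the density $f$ of $Y_1$. The other is the *complete-case density* $p$, defined by $\mathbb P[R=1,(Y_0,Y_1)\in B\mid Z=z]=\int_B p$. We write $\partial_0,\partial_1$ for derivatives in the first and second argument.

## 2 Identification and efficiency bounds

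We start with the usual DiD conditions.

**Assumption 2.1 (DiD).** All outcomes are integrable, and:

**a. Conditional parallel trends.** $\mathbb E[Y_1^{(0)}-Y_0\mid X,A=1]=\mathbb E[Y_1^{(0)}-Y_0\mid X,A=0]$.

**b. Consistency.** $Y_1=Y_1^{(A)}$.

**c. Positivity.** $\pi(X)=\mathbb P[A=1\mid X]\in(0,1)$.

The next assumption replaces MAR.

**Assumption 2.2 (Missing not at random).** In every stratum:

**a. Rank symmetry.** $k(u,y)=k(y,u)$. Equivalently, the copula of $(Y_0,Y_1)$ is symmetric.

**b. Three-factor missingness.** For positive measurable functions $b_0,b_1$ and a positive symmetric function $w$,

$$\mathbb P[R=1\mid Z=z,Y_0,Y_1]=w(U,Y_1)\,b_0(Y_0)\,b_1(Y_1).\tag{2}$$

**c. Differentiability.** The product $kw$ is $C^2$, and $m$ is $C^1$ with $m'>0$.

**Example 2.3 (Three ways to lose a record).** In a given stratum let $Y_t=Q_t(V_t)$, where $Q_t$ is smooth with positive derivative and $(V_0,V_1)$ is exchangeable given a fixed effect $\alpha$. The leading case is $V_t=\alpha+\varepsilon_t$. The maps $Q_t$ and the law of $\alpha$ may differ across strata, so treatment may be selected on $\alpha$ and its effect may vary across quantiles.

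Suppose the baseline record survives three independent hazards, with probabilities $a(\alpha)$, $b_0(Y_0)$ and $b_1(Y_1)$ in $(0,1]$. Then parts a and b hold, with $w=\mathbb E[a(\alpha)\mid V_0,V_1]$. The first hazard alone is the usual justification for complete-case DiD. The second alone is self-censoring. The third alone is the outcome-dependent MAR of Testa et al. (2025).

**Remark 2.4.** None of $k,m,w,b_0,b_1$ is known or parametric, and $b_0,b_1$ need not be continuous. Rank symmetry is a substantive restriction that MAR does not impose. The two models are therefore not nested.

Under Assumption 2.2 there is a unique continuous function $\Lambda$ such that, for almost every rectangle,

$$\log\frac{p(y_0,y_1)\,p(y_0',y_1')}{p(y_0,y_1')\,p(y_0',y_1)}=\int_{y_0}^{y_0'}\!\int_{y_1}^{y_1'}\Lambda .\tag{3}$$

For smooth $p$ this is $\Lambda=\partial_0\partial_1\log p$. Let the *dependence measure* $\nu$ have Lebesgue density $|\Lambda|$ or $\max(\Lambda,0)$. Either choice may be used.

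**Assumption 2.5 (Informative dependence).** In every stratum:

**a. No flat strip.** $\nu(J\times I_1)>0$ for every nonempty open interval $J\subset I_0$.

**b. Finite discordant mass.** $\nu\{(t_0,t_1):t_0<y_0,\ t_1>y_1\}<\infty$ for all $(y_0,y_1)\in I_0\times I_1$.

This assumption involves only the observed law.

**Theorem 2.6 (Identification of ATT).** *Under Assumptions 2.2 and 2.5, $m(y_1)$ is the unique $y_0\in I_0$ satisfying*

$$\nu\{t_0<y_0,\ t_1>y_1\}=\nu\{t_0>y_0,\ t_1<y_1\}.\tag{4}$$

*Hence the law of $Y_0$ given $Z$ is identified. If Assumption 2.1 also holds, then*

$$\theta=\mathbb E[\Delta(X,1)-\Delta(X,0)\mid A=1],\qquad \Delta(z)=\mathbb E[Y_1-m_z(Y_1)\mid Z=z].\tag{5}$$

**Remark 2.7.** When $\nu$ is finite, (4) becomes

$$m=G_0^{-1}\circ G_1,\qquad G_0(y_0)=\nu\{t_0<y_0\},\quad G_1(y_1)=\nu\{t_1<y_1\}.$$

This is quantile matching applied to the dependence measure. The model is also refutable, because a change of one coordinate must make the whole bivariate measure $\nu$ symmetric.

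Rank symmetry in the treated group limits the heterogeneity of treatment effects. It can be dropped if there is no factor $w$ and baseline self-censoring is the same in both groups.

**Proposition 2.8 (No symmetry among the treated).** *Let Assumption 2.1 hold. Let Assumptions 2.2 and 2.5 hold in the control strata, with $w\equiv1$. In each treated stratum $(x,1)$, let $(Y_0,Y_1)$ have an arbitrary density, with $Y_0$ in the baseline support of $(x,0)$. Suppose the response probability there is $b_0(Y_0)\tilde b_1(Y_1)$, where $b_0$ is the factor of stratum $(x,0)$ and $\tilde b_1>0$ is arbitrary. Then $\theta$ is identified.*

For the efficiency theory we return to Assumption 2.2 and add regularity. Write $\gamma(u,y)=\mathbb P[R=1\mid Z=z,U=u,Y_1=y]$.

**Assumption 2.9 (Regularity).** There is $c>0$ such that, in every stratum:

**a. Smoothness.** $I_0=I_1=(0,1)$. The functions $k,\gamma,m$ are $C^4$ up to the boundary, with $C^4$ norms at most $1/c$.

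**b. Strong overlap.** $k,\ \gamma,\ 1-\gamma,\ m',\ \pi$ and $1-\pi$ are at least $c$.

**c. Positive dependence at equal ranks.** $\Lambda(m(y),y)\ge c$ for all $y$.

Parts a and c imply Assumption 2.5. The next result shows that the identifying conditions cannot simply be removed.

**Proposition 2.10 (Limits of identification).** *Consider the model of Assumptions 2.1 and 2.2 without covariates.*

*(a) There are Gaussian laws satisfying Assumption 2.5a, but not 2.5b, at which $\theta$ is not identified.*

*(b) At a law satisfying Assumption 2.9a–b, $\theta$ is identified if and only if Assumption 2.5a holds in both groups for the density $|\Lambda|$.*

*(c) At a law satisfying Assumption 2.9 with $w\equiv1$, $\theta$ is not identified if either Assumption 2.2a or Assumption 2.2b is removed from the model.*

Under Assumptions 2.2 and 2.9, define

$$q(u,y)=k(u,y)\gamma(u,y)=p(m(u),y)\,m'(u),\qquad s(u,y)=(\partial_0\log p)(m(u),y).$$

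By (2), with $g(u)=\log\{q(u,0)/q(0,u)\}$,

$$\log q(u,y)=L(u,y)+g(u),\qquad L\text{ symmetric and }C^4.\tag{6}$$

The moment conditions for $m$ come from weights that annihilate both terms of (6).

**Definition 2.11 (Circulations).** A function $H\in L^2([0,1]^2)$ is a *circulation* if $H(u,y)=-H(y,u)$ and $\int H(u,y)\,dy=0$ almost everywhere. It is *admissible* if also

$$\int H(u,y)\,s(u,y)\,dy=f(u)\quad\text{for almost every }u.\tag{7}$$

The *energy* of the stratum is

$$\mathcal E(z)=\inf\Big\{\iint H^2/q:\ H\text{ admissible}\Big\},\qquad\inf\emptyset=\infty.\tag{8}$$

A circulation integrates to zero against symmetric functions, functions of $u$ and functions of $y$. Put

$$\tau(x)=\Delta(x,0),\qquad \omega(Z)=A-\frac{(1-A)\pi(X)}{1-\pi(X)},\qquad \varphi_0=\frac{\omega(Z)\{Y_1-m_Z(Y_1)-\tau(X)\}-A\theta}{\mathbb E[A]}.$$

Efficiency and regularity refer to smooth paths in $k,\gamma,m$ and the law of $Z$, as specified in Appendix A.4.

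**Theorem 2.12 (Semiparametric efficiency bound).** *Under Assumptions 2.1, 2.2 and 2.9, the efficiency bound for $\theta$ is*

$$V=\mathbb E[\varphi_0^2]+\frac{\mathbb E[\omega(Z)^2\mathcal E(Z)]}{\mathbb E[A]^2}.\tag{9}$$

*If $V=\infty$, there is no regular $\sqrt n$-consistent estimator. If $V<\infty$, the efficient influence function is*

$$\varphi(\mathcal D)=\varphi_0+\frac{\omega(Z)}{\mathbb E[A]}\,R\,\frac{H_Z(U,Y_1)}{q_Z(U,Y_1)},\tag{10}$$

*where $H_z$ is the minimizer in (8).*

To solve (8), let $d(u,y)=(1,s(u,y))^\top$ and $\kappa(u,y)=\{q(u,y)^{-1}+q(y,u)^{-1}\}^{-1}$. For $\lambda=(j,v)^\top\in L^2([0,1];\mathbb R^2)$ define

$$
\begin{aligned}
H_\lambda(u,y)&=\kappa(u,y)\{\lambda(u)^\top d(u,y)-\lambda(y)^\top d(y,u)\},\\
(\mathcal I\lambda)(u)&=\int H_\lambda(u,y)\,d(u,y)\,dy.
\end{aligned}\tag{11}
$$

The changes in $m$ that cannot be detected to first order form the space

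$$\mathcal N=\{v\in L^2:\ j(u)+v(u)s(u,y)\text{ is symmetric for some }j\in L^2\}.$$

**Theorem 2.13 (When the energy is finite).** *Fix a stratum under Assumptions 2.2 and 2.9.*

*(a) $\mathcal E<\infty$ if and only if $\int vf=0$ for every $v\in\mathcal N$. In that case the Fredholm equation of the second kind $\mathcal I\lambda=(0,f)^\top$ has a solution, and $H_\lambda$ is the unique minimizer in (8).*

*(b) Elements of $\mathcal N$ are $C^1$, and each nonzero element has at most one zero in $[0,1]$. Hence $\dim\mathcal N\le2$.*

*(c) If $\mathcal N\ne\{0\}$, remove the zero, if any, of a nonzero element from $(0,1)$. There is a function $T$, strictly monotone on each remaining interval, such that on each product of two such intervals*

$$\log q(u,y)=\beta_0(u)+\beta_1(y)+\Psi(T(u)+T(y))\tag{12}$$

*for some functions $\beta_0,\beta_1,\Psi$.*

*(d) Conversely, if (12) holds on $(0,1)^2$ with $C^1$ functions and $\inf T'>0$, then $\mathcal E=\infty$.*

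**Remark 2.14.** Although $b_0$ is an unrestricted function, at most two directions in $m$ are lost to first order. We call (12) *Archimedean form*, since Archimedean copula densities have it. It also arises when $\alpha$ is the natural parameter of an exponential family with sufficient statistic $T$. There a shift in $T$ can be absorbed into $b_0$ and the law of $\alpha$. Thus the models in which a fixed effect can be conditioned away are the hardest ones here. At such laws the ATT is identified but has zero information, as in the selection model of Chamberlain (1986). Proposition 4.2 shows that they are exceptional.

## 3 Estimation and inference

We use cross-fitting (Chernozhukov et al., 2018) with a fixed number of folds of equal size. Outside each fold, estimate $\pi,\tau,f_z$ and $p_z$, with $\hat p_z$ positive and $C^2$ on $[0,1]^2$. Then, in each stratum:

1. Compute $\hat m=\hat G_0^{-1}\circ\hat G_1$ from the density $|\partial_0\partial_1\log\hat p|$, as in Remark 2.7.
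2. Form $\hat q,\hat s,\hat\kappa,\hat{\mathcal I}$ from $(\hat p,\hat m)$. With $\Pi(j,v)^\top=(\int j,0)^\top$, solve $(\hat{\mathcal I}+\Pi)\hat\lambda=(0,\hat f)^\top$, and obtain $\hat H$ from (11).
3. For each observation in the fold, compute the pseudo-baseline

$$\hat Y_0=\hat m(Y_1)-\iint\hat H\log\hat q-R\,\frac{\hat H}{\hat q}\big(\hat m^{-1}(Y_0),Y_1\big).\tag{13}$$

If step 1 is undefined, take $\hat m$ to be the identity. If step 2 is undefined, take $\hat H=0$. The estimator is

$$\hat\theta=\frac{\sum_{i}\hat\Gamma_i}{\sum_i A_i},\qquad \hat\Gamma_i=\hat\omega(Z_i)\{Y_{i1}-\hat Y_{i0}-\hat\tau(X_i)\}.\tag{14}$$

The missingness mechanism is never estimated.

### 3.1 Estimating the rank map

Fix the training sample. For $l=0,1,2$, let $\delta_l=\sup_z\|\hat p_z-p_z\|_{C^l}$. Let $\delta_f=\sup_z\|\hat f_z-f_z\|_\infty$ and $\delta_m=\sup_z\|\hat m_z-m_z\|_\infty$.

**Lemma 3.1.** *Under Assumptions 2.2 and 2.9, if $\delta_2$ is small enough, then $\sup_z\|\hat m_z-m_z\|_{C^1}\le C\delta_2$. If moreover $\Lambda_z\ge c$ on the whole square for all $z$, then $\delta_m\le C\delta_0$.*

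The last two terms of (13) remove the first-order effect of this error. We need a uniform version of $\mathcal N_z=\{0\}$:

$$\langle\lambda,(\mathcal I_z+\Pi)\lambda\rangle\ge c\|\lambda\|_2^2\quad\text{for all }\lambda\text{ and }z.\tag{15}$$

By Appendix A.5, in a single stratum this holds for some $c>0$ exactly when $\mathcal N_z=\{0\}$. Uniformity is then automatic if $X$ takes finitely many values. It is also automatic if $z$ ranges over a compact set on which $(p_z,m_z)$ is continuous in $C^1$.

**Theorem 3.2 (Second-order bias).** *Under Assumptions 2.2 and 2.9 and condition (15), if $\delta_2+\delta_f$ is small enough, then*

$$\sup_z\big|\mathbb E[\hat Y_0-Y_0\mid Z=z]\big|\le C\{\delta_0^2+\delta_m(\delta_m+\delta_1+\delta_f)\}.$$

In both results, $C$ and the meaning of "small enough" depend only on $c$.

### 3.2 Inference

**Assumption 3.3 (Inference).** In each fold:

**a. Consistency.** $\delta_2+\delta_f+\|\hat\pi-\pi\|_2+\|\hat\tau-\tau\|_2=o_{\mathbb P}(1)$, with $|\hat\tau|\le1$ and $\hat\pi$ bounded away from 0 and 1.

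**b. Product rates.** $\delta_0^2+\delta_m(\delta_m+\delta_1+\delta_f)+\|\hat\pi-\pi\|_2\|\hat\tau-\tau\|_2=o_{\mathbb P}(n^{-1/2})$.

**Theorem 3.4 (Asymptotic normality and efficiency).** *Let Assumptions 2.1, 2.2, 2.9 and 3.3a hold.*

*(a) Under (15) and Assumption 3.3b, $\hat\theta$ is regular and asymptotically linear with influence function (10). In particular,*

$$\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,V),$$

*and $\hat V=\bar A^{-2}n^{-1}\sum_i(\hat\Gamma_i-A_i\hat\theta)^2$ is consistent for $V$, where $\bar A=n^{-1}\sum_iA_i$.*

*(b) Without these two conditions, and even if $V=\infty$, the estimator (14) with $\hat H=0$ has error $O_{\mathbb P}(n^{-1/2}+\delta_m+\|\hat\pi-\pi\|_2\|\hat\tau-\tau\|_2)$, with each nuisance error maximized over folds.*

**Remark 3.5.** Ordinary smoothers can meet these rates. Suppose $X\in[0,1]^{d_X}$ has a density bounded away from zero. Suppose the joint densities of $(X,Y_0,Y_1)$ on $\{A=a,R=1\}$ and of $(X,Y_1)$ on $\{A=a\}$ are $\beta$-Hölder. Estimate them by projection on smooth boundary-corrected wavelets at scale $h$. For derivatives of order $l$, the standard sup-norm bias is $O(h^{\beta-l})$ and the stochastic error is $O_{\mathbb P}(h^{-l}\{\log n/(nh^{d_X+2})\}^{1/2})$; see Giné and Nickl (2016, Chapters 4–5).

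Take ratios to obtain $\hat p,\hat f,\hat\pi$, and set $\hat\tau(x)=\int\{y-\hat m_{x,0}(y)\}\hat f_{x,0}(y)\,dy$, clipping where needed. Then $\delta_l=O_{\mathbb P}((\log n/n)^{(\beta-l)/(2\beta+d_X+2)})$. Under Assumption 2.9, Assumption 3.3 follows if $\beta>5+d_X/2$. When $\Lambda\ge c$ everywhere, $\beta>2+d_X/2$ suffices. We do not claim that these thresholds are optimal.

## 4 Analytical examples

We first check the identifying condition in familiar models. These examples may have unbounded outcomes or tail dependence, so they need not satisfy Assumption 2.9.

**Proposition 4.1 (Identified models).** *With smooth positive marginal densities and any positive $b_0,b_1$, Assumption 2.5 holds in each of the following cases.*

*(a) Example 2.3 with $V_t=\alpha+\varepsilon_t$ and any $a>0$. The shocks are i.i.d. logistic or Student $t$ and independent of $\alpha$. The fixed effect is nondegenerate and has all exponential moments.*

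*(b) $w\equiv1$ and a Student $t$ copula with correlation $\rho\in[0,1)$.*

*(c) $w\equiv1$ and an Archimedean copula generated by the Laplace transform of a nondegenerate positive variable. This includes the positively dependent Clayton, Gumbel and Frank copulas.*

We next show that finite energy is the typical case. By Appendix A.5, whether $\mathcal N=\{0\}$ depends only on the kernel $L$ in (6).

**Proposition 4.2 (Finite energy is generic).** *Consider symmetric $C^4$ kernels $L$ on $[0,1]^2$ with $\partial_0\partial_1L>0$ on the diagonal.*

*(a) Let $L(u,y)=\psi(u-y)$ with $\psi$ even and $C^\infty$. Then $\mathcal N=\{0\}$ unless, near zero, $\psi'(t)$ is proportional to $t$, $\tanh(bt)$ or $\tan(bt)$ for some $b>0$. In particular, $\mathcal N=\{0\}$ for $\psi(t)=-a\log(1+bt^2)$ with $a,b>0$.*

*(b) The kernels with $\mathcal N=\{0\}$ form an open and dense subset in the $C^4$ topology.*

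The kernels in (a) are those of an additive model with a diffuse fixed effect, restricted to a window. The function $e^\psi$ is then proportional to the density of $\varepsilon_0-\varepsilon_1$. Student $t$ increments give finite energy, while Gaussian increments give infinite energy by Theorem 2.13(d).

## 5 Conclusions

Under rank symmetry, three-factor missingness and informative dependence, a two-period panel identifies the ATT even when records are lost through fixed effects, the observed outcome and the missing outcome at once. In the smooth bounded model, the efficient correction solves a one-dimensional Fredholm system. Within a stratum, only piecewise Archimedean dependence can make that system unsolvable.

The results have limits. They need continuous outcomes and a multiplicative response model, and identification can fail under a Gaussian copula. We have not derived the efficiency bound for unbounded outcomes or for the model of Proposition 2.8, and we report no simulations. Confidence sets that remain valid near the laws (12) would be especially useful in practice.

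# Appendix

## A Proof of main statements

### A.1 Proof of Theorem 2.6

Fix a stratum. By (2) and a change of variables,

$$p(y_0,y_1)=(kw)(m^{-1}(y_0),y_1)\cdot(m^{-1})'(y_0)\,b_0(y_0)\cdot b_1(y_1).$$

Factors depending on one coordinate cancel in (3). Hence (3) holds with

$$\Lambda(y_0,y_1)=\Lambda^\circ(m^{-1}(y_0),y_1)\,(m^{-1})'(y_0),\qquad\Lambda^\circ=\partial_0\partial_1\log(kw).$$

This function is unique, because continuous functions with equal integrals over almost all rectangles coincide.

The function $\Lambda^\circ$ is symmetric. So $\nu$ is the image of a symmetric measure under $(u,y)\mapsto(m(u),y)$. Reflection in the diagonal exchanges the sets $\{u<y_1<y\}$ and $\{y<y_1<u\}$. Therefore $y_0=m(y_1)$ solves (4).

Write $W(y_0)$ and $W^*(y_0)$ for the left and right sides of (4). Suppose $y_0<y_0'$ both solve it. All four masses are finite by Assumption 2.5b. Since lines are $\nu$-null,

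$$0=\{W(y_0')-W(y_0)\}+\{W^*(y_0)-W^*(y_0')\}=\nu\big((y_0,y_0')\times I_1\big).$$

This contradicts Assumption 2.5a. The measure $\nu$ depends only on $p$, so $m$ is identified.

Finally, $m_z(Y_1)$ and $Y_0$ have the same law given $Z=z$. Thus $\Delta(z)=\mathbb E[Y_1-Y_0\mid Z=z]$. Assumption 2.1 gives $\Delta(X,a)=\mathbb E[Y_1^{(a)}-Y_0\mid X,A=1]$ for $a=0,1$, which proves (5). ∎

### A.2 Proof of Proposition 2.8

In a control stratum, Theorem 2.6 identifies both marginals. Let $r,\tilde r$ be two joint densities compatible with the model and the observed law. They have the same marginals, and $h=\log(\tilde r/r)$ has the form $h_0(y_0)+h_1(y_1)$.

We show that $r=\tilde r$. This is the log-link version of the uniqueness result of Hirano et al. (2001), and we use a truncation argument from entropic optimal transport (Nutz, 2021). Let $h^N$ be the sum of $h_0$ and $h_1$, each truncated to $[-N,N]$. Then $h^N\to h$, $h^N$ lies between $0$ and $h$, and $\int h^Nr=\int h^N\tilde r$. The positive part of $h$ is at most $\tilde r/r$, so it is $r$-integrable. Likewise its negative part is $\tilde r$-integrable. Fatou's lemma gives

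$$\mathrm{KL}(\tilde r\|r)=\int h\tilde r\le\liminf_N\int h^N\tilde r\le\limsup_N\int h^Nr\le\int hr=-\mathrm{KL}(r\|\tilde r).$$

Hence $r=\tilde r$. So $b_0b_1=p/r$ is identified, and $b_0$ is identified almost everywhere up to a constant factor. In the treated stratum,

$$\mathbb E[Y_0\mid Y_1,Z]=\frac{\mathbb E[RY_0/b_0(Y_0)\mid Y_1,Z]}{\mathbb E[R/b_0(Y_0)\mid Y_1,Z]},$$

since $\tilde b_1(Y_1)$ cancels, as does the constant. Both mean trends are identified, and so is $\theta$. ∎

### A.3 Proof of Proposition 2.10

In each case we change $\mathbb E[Y_0\mid A=a]$ in one group while keeping $(p,f)$ fixed. Assumption 2.1 can always be maintained by setting $Y_1^{(0)}=Y_0+\tau$ among the treated.

(a) Let $\phi_t$ be the normal density with mean $(t,0)$, unit variances and correlation $\rho\in(0,1)$. Take the response probability

$$\tfrac12e^{-y_0^2-y_1^2}\,\phi_0(y_0,y_1)/\phi_t(y_0,y_1).$$

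The ratio is the exponential of an affine function. So this probability has the form (2), and it is below one for small $|t|$. Neither $p$ nor $f$ depends on $t$, while $\mathbb E[Y_0\mid A=a]=t$. Here $\Lambda=\rho/(1-\rho^2)$ on $\mathbb R^2$, so Assumption 2.5a holds and 2.5b fails.

(b) The measure $\nu$ is finite, so sufficiency follows from Theorem 2.6. Conversely, suppose Assumption 2.5a fails in one group. Then $\partial_0\log q(u,y)$ is free of $y$ for $u$ in some open interval $J$.

Let $\Phi(u)=u+\epsilon\xi(u)$, where $\xi\ge0$ is smooth, nonzero and compactly supported in $J$, and $\epsilon>0$ is small. Keep $k$, and set

$$\tilde m=m\circ\Phi,\qquad\tilde q(u,y)=q(\Phi(u),y)\Phi'(u),\qquad\tilde\gamma=\tilde q/k.$$

The ratio $\tilde q/q$ depends only on $u$, so $\tilde\gamma$ has the form (2). It is below one for small $\epsilon$. The pair $(p,f)$ is unchanged, but $\int\tilde mf>\int mf$.

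(c) Without Assumption 2.2b, the construction in (b) works with any $J$. Without Assumption 2.2a, multiply the density of $(Y_0,Y_1)$ by $e^{\epsilon y_0}/\mathbb E[e^{\epsilon Y_0}\mid Y_1=y_1]$ and divide the response probability by the same factor. This preserves $p$, $f$ and the product form. The derivative of the baseline mean at $\epsilon=0$ is $\mathbb E[\operatorname{Var}(Y_0\mid Y_1)]>0$, computed within the group. ∎

### A.4 Proof of Theorem 2.12

We use Theorem 2.13(a), whose proof below is independent of this one.

*Paths.* Multiply the law of $Z$ by $1+\epsilon t(Z)$, with $t$ bounded and centered. In each stratum set

$$k_\epsilon=k+\epsilon\{e(u)+e(y)\},\qquad q_\epsilon=q\,e^{\epsilon\{\sigma(u,y)+j(u)\}},\qquad m_\epsilon=m+\epsilon v.$$

Here $\int e=0$, $\sigma$ is symmetric and $v(0)=v(1)=0$. The directions depend measurably on $z$ and have uniformly bounded $C^4$ norms. For small $\epsilon$, $\gamma_\epsilon=q_\epsilon/k_\epsilon$ has the form (2), and the path stays in the model, with a smaller constant $c$. Other symmetric perturbations of $k$ give no new scores, since with $q$ fixed $k$ enters the observed law only through $f$.

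The density of $Y_1$ on $\{R=0\}$ is $f^\circ(y)=f(y)-\int q(u,y)\,du$, which is bounded away from zero. Differentiating $p_\epsilon(m_\epsilon(u),y)m_\epsilon'(u)=q_\epsilon(u,y)$ gives the score

$$S=t(Z)+R\Big\{\sigma+j-vs-\frac{v'}{m'}\Big\}(U,Y_1)+(1-R)\frac{e(Y_1)-\int\{q(\sigma+j)\}(u,Y_1)\,du}{f^\circ(Y_1)},$$

where $j,v,v',m'$ are evaluated at the first argument. These scores form a linear space.

With $m$ held fixed, (5) is the ordinary ATT functional for the outcome $Y_1-m_Z(Y_1)$. Its gradient is $\varphi_0$ (Hahn, 1998). Adding the effect of changing $m$ gives

$$\dot\theta=\mathbb E[\varphi_0S]-\frac{\mathbb E[\omega(Z)\int v_Zf_Z]}{\mathbb E[A]}.\tag{16}$$

*Gradients.* Let $\varphi_0+\zeta$ be a centered, square-integrable gradient. Each direction may be multiplied by a bounded function of $Z$. Using countable dense families of directions, (16) yields the following for almost every $z$.

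- Varying $t$ gives $\mathbb E[\zeta\mid Z=z]=0$.
- Varying $e$ shows that $\zeta$ equals a constant $c_z$ on $\{R=0\}$.
- Write $\zeta=\zeta_1(U,Y_1)$ on $\{R=1\}$, and put $B=q(\zeta_1-c_z)$. Varying $\sigma$ and $j$ gives $\iint B(\sigma+j)=0$, so $B$ is a circulation. Hence $0=\mathbb E[\zeta\mid Z=z]=c_z+\iint B=c_z$.
- Varying $v$ gives $\int B(u,y)s(u,y)\,dy=\omega(z)f(u)/\mathbb E[A]$. The term $v'/m'$ drops out because $B$ is a circulation.

Since $\omega\ne0$, it follows that $\zeta=\omega RH_Z/(\mathbb E[A]q_Z)$ with $H_z$ admissible. Conversely, substitution shows that every square-integrable $\zeta$ of this form gives a gradient.

*Minimization.* Because $\int H(u,y)\,du=0$, we have $\mathbb E[\zeta\mid Z,Y_1]=0$. So $\zeta$ is orthogonal to $\varphi_0$, and

$$\mathbb E[(\varphi_0+\zeta)^2]=\mathbb E[\varphi_0^2]+\frac{\mathbb E[\omega^2\iint H_Z^2/q_Z]}{\mathbb E[A]^2}.$$

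The efficient influence function is the gradient of least variance. Minimizing in each stratum gives (9) and (10). The minimizer is measurable in $z$, since we may take $\lambda_z=\lim_{\epsilon\downarrow0}(\mathcal I_z+\epsilon)^{-1}(0,f_z)^\top$.

If $V=\infty$, no gradient exists. By the Riesz theorem, $\dot\theta^2/\mathbb E[S^2]$ is then unbounded over the paths. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator has a Gaussian convolution factor with this variance, for every path. That law would give zero mass to every bounded interval, which is impossible. ∎

### A.5 Proof of Theorem 2.13

(a) Write $\mathcal I=M-K$, where

$$M(u)=\int\kappa(u,y)\,d(u,y)d(u,y)^\top dy,\qquad(K\lambda)(u)=\int\kappa(u,y)\,d(u,y)d(y,u)^\top\lambda(y)\,dy.$$

Assumption 2.9 makes $p$ uniformly $C^3$. So $\partial_1s(u,y)=\Lambda(m(u),y)$ is uniformly Lipschitz, and it is at least $c/2$ for $y$ within a fixed distance of $u$. The variance of $s(u,\cdot)$ over $[0,1]$ is therefore bounded below. Since $\kappa$ is bounded below and $s$ is bounded, $M(u)$ is uniformly positive definite. The operator $K$ is Hilbert–Schmidt. Hence $\mathcal I$ is Fredholm of index zero.

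For antisymmetric $H$, exchanging $u$ and $y$ gives

$$\iint\frac{H^2}q=\frac12\iint\frac{H^2}\kappa,\qquad \frac12\iint\frac{HH_\lambda}\kappa=\int\lambda(u)^\top\Big\{\int H(u,y)\,d(u,y)\,dy\Big\}du.\tag{17}$$

Thus $\langle\lambda,\mathcal I\lambda'\rangle=\frac12\iint H_\lambda H_{\lambda'}/\kappa$. So $\mathcal I$ is self-adjoint and nonnegative, and $\ker\mathcal I=\{\lambda:H_\lambda=0\}$. The second components of this kernel form $\mathcal N$.

If $H$ is admissible and $\lambda=(j,v)^\top\in\ker\mathcal I$, then (17) gives $\int vf=0$. Conversely, if $\int vf=0$ on $\mathcal N$, then $(0,f)^\top$ lies in $(\ker\mathcal I)^\perp$. This is the range of $\mathcal I$, because the range is closed. Any solution $\lambda$ gives an admissible $H_\lambda$. For another admissible $H$, (17) gives $\iint(H-H_\lambda)H_\lambda/\kappa=0$. Hence $H_\lambda$ is the unique minimizer.

An element of $\ker\mathcal I$ with $v=0$ has constant $j$, and $(1,0)^\top\in\ker\mathcal I$. So the nonnegative Fredholm operator $\mathcal I+\Pi$ is invertible, and hence coercive, exactly when $\mathcal N=\{0\}$.

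(b) If $\mathcal I\lambda=0$, then $\lambda=M^{-1}K\lambda$ is $C^1$. By (6), $s=(\partial_0L+g'-m''/m')/m'$. So $v\in\mathcal N$ if and only if $\xi=v/m'$ satisfies

$$\xi(u)\,\partial_0L(u,y)-\xi(y)\,\partial_1L(u,y)=h(y)-h(u)\tag{18}$$

for some $h$, and then $\xi$ and $h$ are $C^1$. Note that $\partial_0\partial_1L>0$ on the diagonal.

Suppose $\xi(u_1)=\xi(u_2)=0$ with $u_1<u_2$, and let $J=[u_1,u_2]$. The flow $\Phi_t$ of $\dot u=\xi(u)$ consists of increasing $C^1$ diffeomorphisms of $J$. By (18),

$$\frac d{dt}L(\Phi_t(u),\Phi_{-t}(y))=h(\Phi_{-t}(y))-h(\Phi_t(u)).$$

So $L(\Phi_t(u),\Phi_{-t}(y))-L(u,y)$ is a function of $u$ plus a function of $y$. Taking the mixed derivative shows that $(\Phi_t,\Phi_{-t})$ preserves the measure $|\partial_0\partial_1L|\,du\,dy$ on $J^2$. The function

$$G(u)=\int_{[u_1,u]\times J}|\partial_0\partial_1L|$$

is strictly increasing and satisfies $G\circ\Phi_t=G$. Hence $\Phi_t$ is the identity, and $\xi=0$ on $J$.

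The zero set $J^*$ of $\xi$ is therefore empty or a closed interval. Suppose it has positive length. Taking $u,y\in J^*$ in (18) shows that $h$ is constant on $J^*$. Differentiating (18) in $y\in J^*$ then gives $\xi(u)\,\partial_0\partial_1L(u,y)=0$ for all $u\in[0,1]$ and $y\in J^*$. By positivity near the diagonal, $J^*$ is relatively open in $[0,1]$. So $\xi\equiv0$.

A nonzero $v$ thus has at most one zero. In particular $v\mapsto(v(0),v(1))$ is injective on $\mathcal N$, so $\dim\mathcal N\le2$.

(c) On each interval where $\xi\ne0$, let $T'=1/\xi$ and $\beta'=h/\xi$. By (18), the operator $\xi(u)\partial_0-\xi(y)\partial_1$ annihilates $L(u,y)+\beta(u)+\beta(y)$. In the coordinates $(T(u),T(y))$ this operator is differentiation in the direction $(1,-1)$ on a rectangle. The function therefore depends only on $T(u)+T(y)$, which gives (12).

(d) Take $v=m'/T'$, which is positive and bounded. Then $v(u)s(u,y)$ equals $\Psi'(T(u)+T(y))$ plus a function of $u$. That function is bounded, since its difference at two points $u,y$ equals $v(u)s(u,y)-v(y)s(y,u)$. So $v\in\mathcal N$ and $\int vf>0$. Part (a) gives $\mathcal E=\infty$. ∎

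### A.6 Proof of Lemma 3.1

The functions $G_0'=\int|\Lambda|\,dy_1$ and $G_1'=\int|\Lambda|\,dy_0$ are uniformly Lipschitz. They are bounded below by Assumption 2.9c. For small $\delta_2$, $\|\hat G_t'-G_t'\|_\infty\le C\delta_2$. Also $\hat G_0(1)=\hat G_1(1)$, so $\hat m$ is an increasing $C^1$ bijection of $[0,1]$. From $\hat G_0\circ\hat m=\hat G_1$ and $G_0\circ m=G_1$,

$$|\hat m-m|\le C\,|G_0\circ\hat m-G_0\circ m|\le C\big(\|\hat G_0-G_0\|_\infty+\|\hat G_1-G_1\|_\infty\big).$$

This is at most $C\delta_2$. The derivative bound follows from $\hat m'=\hat G_1'/(\hat G_0'\circ\hat m)$.

If $\Lambda\ge c$, then $\partial_0\partial_1\log\hat p>0$ for small $\delta_2$. By (3), $\hat G_t$ is then a signed sum of four values of $\log\hat p$. Hence $\|\hat G_t-G_t\|_\infty\le C\delta_0$. ∎

### A.7 Proof of Theorem 3.2

*Stability of the weights.* Lemma 3.1 gives $\|\hat q-q\|_\infty+\|\hat s-s\|_\infty\le C\delta_2$. So $\hat M$ and the kernel of $\hat K$ are uniformly within $C\delta_2$ of $M$ and the kernel of $K$. By (15), $\hat{\mathcal I}+\Pi$ is invertible. With $\lambda=(\mathcal I+\Pi)^{-1}(0,f)^\top$, we get $\|\hat\lambda-\lambda\|_2\le C(\delta_2+\delta_f)$.

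Both $\mathcal I$ and $\hat{\mathcal I}$ are self-adjoint and annihilate $(1,0)^\top$. Pairing the two equations with this vector gives $\Pi\lambda=\Pi\hat\lambda=0$. Hence $H=H_\lambda$ is the minimizer in (8), and $\hat H$ is an exact circulation with

$$\int\hat H(u,y)\,\hat s(u,y)\,dy=\hat f(u).\tag{19}$$

The identity $\lambda=M^{-1}\{K\lambda+(0,f)^\top\}$ and its estimated version upgrade the $L^2$ bound to a uniform one. The identity also shows that $\lambda$ is uniformly bounded and Lipschitz. Therefore $\|\hat H-H\|_\infty\le C(\delta_2+\delta_f)$, and $H/q$ is uniformly bounded and Lipschitz. Since $\|\hat m^{-1}-m^{-1}\|_\infty\le C\delta_m$,

$$|\hat Y_0-Y_0^\dagger|\le C(\delta_2+\delta_f),\qquad Y_0^\dagger=m(Y_1)-R\,(H/q)(U,Y_1).\tag{20}$$

*The bias.* Put $\ell=\log p$ and $r(u,y)=(p/\hat p)(\hat m(u),y)=1+O(\delta_0)$. A change of variables gives

$$\mathbb E[\hat Y_0\mid Z=z]=\int\hat mf-\iint\hat H\,(\log\hat q+r).$$

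The circulation $\hat H$ annihilates constants and $\log\hat m'(u)$. Thus

$$\iint\hat H\,(\log\hat q+r)=\iint\hat H\,\ell(\hat m(u),y)+\iint\hat H\,(r-1-\log r).$$

The last integral is $O(\delta_0^2)$.

By (6), $\ell(m(u),y)$ is a symmetric function plus a function of $u$. So $\iint\hat H\,\ell(m(u),y)=0$. A Taylor expansion around $\hat m(u)$ gives

$$\ell(\hat m(u),y)-\ell(m(u),y)=\{\hat m(u)-m(u)\}\,\hat s(u,y)+O(\delta_m^2+\delta_m\delta_1).$$

By (19), $\iint\hat H\,\ell(\hat m(u),y)=\int(\hat m-m)\hat f+O(\delta_m^2+\delta_m\delta_1)$. Since $\mathbb E[Y_0\mid Z=z]=\int mf$,

$$\mathbb E[\hat Y_0-Y_0\mid Z=z]=\int(\hat m-m)(f-\hat f)+O(\delta_0^2+\delta_m^2+\delta_m\delta_1).$$

The integral is at most $\delta_m\delta_f$ in absolute value, and all constants are uniform in $z$. ∎

### A.8 Proof of Theorem 3.4

Fix a fold and condition on its training sample. With probability tending to one, the errors are small enough for Lemma 3.1 and, in case (a), Theorem 3.2 to apply. Iterated expectation gives

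$$\mathbb E[\hat\Gamma]-\mathbb E[A]\theta=\mathbb E\Big[\frac{(\pi-\hat\pi)(\tau-\hat\tau)}{1-\hat\pi}\Big]-\mathbb E\big[\hat\omega(Z)\,\mathbb E[\hat Y_0-Y_0\mid Z]\big].\tag{21}$$

(a) By Cauchy–Schwarz, Theorem 3.2 and Assumption 3.3b, (21) is $o_{\mathbb P}(n^{-1/2})$. Let $\Gamma=\omega(Z)\{Y_1-Y_0^\dagger-\tau(X)\}$, so that $\varphi=(\Gamma-A\theta)/\mathbb E[A]$. Both $\Gamma$ and $\hat\Gamma$ are bounded. By (20) and Assumption 3.3a, $\|\hat\Gamma-\Gamma\|_2=o_{\mathbb P}(1)$. Conditional Chebyshev then shows that the centered fold average of $\hat\Gamma-\Gamma$ is $o_{\mathbb P}(n^{-1/2})$. Summing over folds,

$$\hat\theta-\theta=\frac1{n\bar A}\sum_i(\Gamma_i-A_i\theta)+o_{\mathbb P}(n^{-1/2})=\frac1n\sum_i\varphi(\mathcal D_i)+o_{\mathbb P}(n^{-1/2}).$$

The central limit theorem gives the limit law. Regularity follows from Le Cam's third lemma, because $\varphi$ is a gradient. The same $L^2$ convergence and the law of large numbers give $\hat V\to V$ in probability.

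(b) With $\hat H=0$, we have $|\mathbb E[\hat Y_0-Y_0\mid Z]|\le\delta_m$, and $\hat\Gamma$ is bounded. The claim follows from (21) and conditional Chebyshev. ∎

### A.9 Proof of Proposition 4.1

By (3), $\nu$ is carried along by smooth monotone changes of coordinates that have the same direction on both axes. We may therefore use convenient coordinates. For Assumption 2.5a it suffices that $\Lambda>0$ on a dense subset of the diagonal.

(a) Let $\varrho$ be the shock density and $\chi=\varrho'/\varrho$. In both cases $|\chi|\le B$ for some $B$, $\chi'$ is integrable, and $\chi$ is analytic and not periodic. Let $F_\alpha$ be the law of $\alpha$. In the coordinates $(V_0,V_1)$, the product $kw$ is $\int\varrho(u-\alpha)\varrho(y-\alpha)a(\alpha)\,dF_\alpha$. Hence

$$\Lambda(u,y)=\tfrac12\,\mathbb E_{u,y}\big[\{\chi(u-\alpha)-\chi(u-\alpha')\}\{\chi(y-\alpha)-\chi(y-\alpha')\}\big],$$

where $\alpha,\alpha'$ are independent draws from the law proportional to $\varrho(u-\alpha)\varrho(y-\alpha)a(\alpha)\,dF_\alpha$.

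Since $e^{-B|\alpha|}\le\varrho(u-\alpha)/\varrho(u)\le e^{B|\alpha|}$, that law has $F_\alpha$-density at most $Ce^{2B|\alpha|}$, uniformly in $(u,y)$. Also $\int|\chi(u-\alpha)-\chi(u-\alpha')|\,du\le\|\chi'\|_1|\alpha-\alpha'|$. Therefore

$$\iint|\Lambda|\le C\iint(\alpha-\alpha')^2e^{2B(|\alpha|+|\alpha'|)}\,dF_\alpha(\alpha)\,dF_\alpha(\alpha')<\infty.$$

Fix distinct points $\alpha_1,\alpha_2$ in the support of $F_\alpha$. The variance $\Lambda(u,u)$ can vanish only if $\chi(u-\alpha_1)=\chi(u-\alpha_2)$. This happens only at isolated values of $u$.

(b) The bivariate $t$ density is proportional to $(1-\rho^2+x_0^2+x_1^2-2\rho x_0x_1)^{-b}$ for some $b>0$. With $x_0=\sinh u$ and $x_1=\sinh y$, the bracket factors as $\{\cosh(u-y)-\rho\}\{\cosh(u+y)+\rho\}$. Hence

$$\frac{\Lambda(u,y)}b=\frac{1-\rho\cosh(u-y)}{\{\cosh(u-y)-\rho\}^2}-\frac{1+\rho\cosh(u+y)}{\{\cosh(u+y)+\rho\}^2}.$$

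Use the positive part of $\Lambda$. It is at most $b\{\cosh(u-y)-\rho\}^{-2}$, which is integrable over each discordant quadrant. On the diagonal, the first fraction is $1/(1-\rho)\ge1$. The second is at most $1/(\cosh2u+\rho)$, which is below one for $u\ne0$.

(c) Let $\mathcal L$ be the Laplace transform, and apply $\mathcal L^{-1}$ to both ranks. On $(0,\infty)^2$ we get $\Lambda(u,y)=\Psi''(u+y)$, with $\Psi=\log\mathcal L''$. The derivatives $-\Psi'$ and $\Psi''$ are the mean and variance of a tilted version of the mixing variable, so both are positive. Thus $\Lambda>0$. The mass of $\{u<u_0,\ y>y_0\}$ is at most $u_0|\Psi'(y_0)|$, and the opposite quadrants are finite by symmetry. ∎

### A.10 Proof of Proposition 4.2

(a) Here $\psi''(0)<0$, and (18) reads $\{\xi(u)+\xi(y)\}\psi'(u-y)=h(y)-h(u)$. Dividing by $u-y$ and letting $y\to u$ gives $h'=-2\psi''(0)\xi$. Hence

$$\{\xi(u)+\xi(y)\}\,\psi'(u-y)=2\psi''(0)\int_y^u\xi.\tag{22}$$

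Solving for $\xi(u)$ with $y$ fixed nearby shows inductively that $\xi$ is smooth. Put $u=t+r$ and $y=t-r$, and compare the coefficients of $r^3$. This gives $\xi''=\mu^2\xi$, where $\mu^2=-2\psi''''(0)/\psi''(0)$. Substituting back into (22),

$$\xi(t)\,\big\{\psi'(2r)\cosh(\mu r)-2\psi''(0)\sinh(\mu r)/\mu\big\}=0,$$

with $\sinh(\mu r)/\mu=r$ when $\mu=0$. If $\xi\not\equiv0$, the bracket vanishes for small $r$. The three listed forms correspond to $\mu$ zero, real and imaginary. The derivative of $-a\log(1+bt^2)$ is rational and nonlinear, so it has none of these forms.

(b) Let $\mathcal J(L)$ be the operator $\mathcal I+\Pi$ built with $\kappa\equiv1$ and $d=(1,\partial_0L)^\top$. By (18) and the argument of Appendix A.5, $\mathcal J(L)$ is invertible exactly when $\mathcal N=\{0\}$. It depends continuously on $L$ in operator norm, which proves openness.

For density, let $L^*(u,y)=-\log\{1+(u-y)^2\}$ and $L_t=(1-t)L+tL^*$. For $t\in[0,1]$, the mixed derivative of $L_t$ is uniformly positive on the diagonal. So the multiplication part $M_t$ of $\mathcal J(L_t)$ is boundedly invertible on $[0,1]$, and hence on a connected complex neighborhood of it. There $M_t^{-1}\mathcal J(L_t)$ is the identity minus an analytic family of compact operators.

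The analytic Fredholm theorem (Reed and Simon, 1980, Theorem VI.14) states that such a family is either nowhere invertible or invertible outside a set with no limit point in the domain. By (a), it is invertible at $t=1$. Hence $\mathcal N=\{0\}$ for all but finitely many $t\in[0,1]$, including values arbitrarily close to zero. ∎

## B Partially missing post-treatment outcomes

### B.1 When the pre-treatment outcome is always observed

Let $R$ indicate that $Y_1$ is observed, and keep Assumptions 2.1, 2.2 and 2.5. Equation (4) uses only complete cases, so it still identifies $m$. Formula (5) then holds with $\Delta(z)=\mathbb E[m_z^{-1}(Y_0)-Y_0\mid Z=z]$. The efficiency and estimation results apply, under their respective assumptions, after exchanging the two periods and reversing the sign of the target.

### B.2 When both outcomes can be missing

Let $R$ indicate a complete record. Under Assumptions 2.2 and 2.5, $m_z$ is again identified. If $m_z(y)=y-c_z$ in each stratum, as in a two-way fixed effects model, then $\Delta(z)=c_z$. Assumption 2.1 then identifies $\theta$ with no fully observed period. For a general rank map, our formula needs one of the two marginal laws.

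### B.3 Longer panels

With three or more periods, the response probability need not factor across single outcomes. Consider $Y_0,\dots,Y_{\bar t}$, with $Y_0$ always observed, and let $Z$ contain the covariates and the adoption date. Put $m_t=F_t^{-1}\circ F_0$ and $U_t=m_t^{-1}(Y_t)$. Write $Y_{-t}$ for all outcomes except $Y_t$.

**Proposition B.1.** *In every stratum, let each $m_t$ be $C^1$ with positive derivative. Let $U=(U_0,\dots,U_{\bar t})$ have a positive, permutation-invariant density $k$ on $I_0^{\bar t+1}$. Suppose the probability of a complete record is*

$$w(U)\prod_{t=0}^{\bar t}b_t(Y_{-t})>0,$$

*with positive factors, $w$ permutation invariant and $kw\in C^{\bar t+1}$. Let $\nu$ have density $|\partial_0\cdots\partial_{\bar t}\log p|$, defined through alternating sums over boxes as in (3). If the marginal of $\nu$ in $(y_t,y_0)$ satisfies Assumption 2.5, then (4) applied to that marginal identifies $m_t$, and hence the law of $Y_t$ given $Z$.*

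*Proof.* The alternating sum over the vertices of a box annihilates every function that omits a coordinate. It therefore removes each $\log b_t$ and the Jacobian terms. In the coordinates $U$, the measure $\nu$ has the permutation-invariant density $|\partial_0\cdots\partial_{\bar t}\log(kw)|$. Its bivariate marginals are symmetric and give no mass to lines. The argument of Appendix A.1 applies to each of them. ∎

For $\bar t\ge2$, the response model covers dropout whose hazard at time $t$ is an arbitrary function of $(Y_{t-1},Y_t)$ with values below one. This is a nonparametric version of the model of Diggle and Kenward (1994). When the condition on $\nu$ holds for every $t\ge1$, all means $\mathbb E[Y_t\mid Z]$ are identified. So are the group-time effects of Callaway and Sant'Anna (2021), under their no-anticipation, overlap and conditional parallel trends assumptions.
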